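# A short proof of the right differentiability of a class of equality constrained optimal value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Sturm's theorem on the right derivative of an optimal value function with equality constraints. One chain of inequalities, along one null-sequence, shows that every cluster value of the difference quotient is the least element of a fixed set of real numbers. This gives the existence of the derivative, its two bounds and the formula for unique adjoints at once, without auxiliary lemmas. It also follows that the two bounds coincide, so uniqueness of the adjoint is not needed. Finite dimensional examples show that the four conditions entering the chain are indispensable, and they settle how two points of the original statement must be read.

## 1 Introduction

Consider a real normed space $X$, a real vector space $Y$, a number $\tau>0$ and a Lagrangian
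$$
G(t,u,p)=f(t,u)+e(t,u,p),\qquad (t,u,p)\in[0,\tau]\times X\times Y,
$$
where $f$ and $e$ are real valued and $e$ is linear in $p$. The states and the optimal value at the parameter $t$ are
$$
E(t):=\{u\in X:\ e(t,u,p)=0\text{ for all }p\in Y\},\qquad g(t):=\inf_{u\in E(t)}f(t,u).
$$
We suppose that $g$ is finite, and we are interested in the right derivative
$$
dg(0):=\lim_{t\searrow0}\frac{g(t)-g(0)}{t}.
$$

For a fixed feasible set this question goes back to Danskin [3]. From there comes the device of bounding $g(t)-g(0)$ on both sides by testing each problem with a minimiser of the other. For nonlinear programs with moving constraints, Gauvin and Dubeau [5] enclose the Dini derivatives of $g$ between an inf-min and an inf-max over minimisers and multipliers. Janin [7] obtains the derivative under an additional constant rank condition, and Bai and Ye [1] treat more general constraints. Correa and Seeger [2] differentiate a minimax in the presence of saddle points.

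The averaged adjoint method of Sturm [10], extended to multiple states by Delfour and Sturm [4], needs no saddle points. Ito, Kunisch and Peichl [6] avoid differentiating the state by combining a continuity estimate for it with a quadratic remainder estimate. Laurain, Lopes and Nakasato [8] compare both methods with the implicit function theorem. In [11, Thm. 2.10] Sturm joins the two methods in a theorem that allows nonconvex problems with many minimisers. That theorem is our subject, and its original proof is the only one known to us.

The original proof first rewrites $g$ through the averaged adjoint [11, Lem. 2.5, Cor. 2.7]. It then estimates the lower and the upper Dini derivative in two separate lemmas [11, Lem. 2.13, 2.15], combines the estimates, and finally treats unique adjoints. We replace these stages by one assertion: *every cluster value of the difference quotient is the least value of $\partial_tG(0,u,p)$ over minimisers $u$ and their adjoints $p$.* Its proof rests on the fact that the Lagrangian increments in the hypotheses are, up to $o(t)$, increments of the cost $f$, to which Danskin's comparison applies directly.

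The two analytic ingredients, (2.6) and (2.7) below, are those of [10], [6] and [11], and we claim no novelty for them. Section 3.2 shows that the hypotheses behind them cannot be omitted. Our contribution is to reduce the rest of the proof to a single chain of inequalities, and to sharpen the conclusion.

### Notation

The symbols $\partial_tG(0,u,p)$ and $\partial_uG(t,u,p)(\varphi)$ denote the finite right derivatives at $s=0$ of $G(s,u,p)$ and $G(t,u+s\varphi,p)$. Null-sequences take their values in $(0,\tau]$.

## 2 The minimax theorem via a single chain of inequalities

### 2.1 Adjoints and averaged adjoints

We write $X(t):=\{u\in E(t): f(t,u)=g(t)\}$ for the set of minimisers and fix a linear subspace $\tilde X\subset X$ of test functions. By the definition of a state,
$$
G(t,u,p)=f(t,u)\qquad\text{for all }u\in E(t),\ p\in Y. \tag{2.1}
$$

**Definition 2.1.** For $u\in E(0)$, the set $Y(0,u)$ of *adjoints* consists of all $p\in Y$ with
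$$
\partial_uG(0,u,p)(\varphi)=0\qquad\text{for all }\varphi\in\tilde X. \tag{2.2}
$$
For $(v,w)\in E(0)\times E(t)$, the set $Y(t,v,w)$ of *averaged adjoints* consists of all $q\in Y$ with
$$
\int_0^1\partial_uG(t,v+s(w-v),q)(\varphi)\,ds=0\qquad\text{for all }\varphi\in\tilde X, \tag{2.3}
$$
where the integrand is required to exist almost everywhere and to be integrable. We put
$$
P:=\{(u,p):\ u\in X(0),\ p\in Y(0,u)\}.
$$

The hypotheses are labelled as in [11].

**Assumption (H0).** None of the sets $X(t)$ is empty.

**Assumption (H1).** The function $s\mapsto G(t,v+s(w-v),q)$ is absolutely continuous on $[0,1]$ whenever $t\in(0,\tau]$, $(v,w)\in E(0)\times X(t)$, $w-v\in\tilde X$ and $q\in Y(t,v,w)$.

### 2.2 The theorem and its proof

**Theorem 2.2.** *Assume (H0), (H1) and the following.*

**(H2)** *$\partial_tG(0,u,p)$ exists for each $(u,p)\in P$.*

**(H3)** *Each null-sequence has a subsequence $(t_n)$ for which there are $(u^0,p^0)\in P$, pairs $(v_n,w_n)\in E(0)\times X(t_n)$ with $w_n-v_n\in\tilde X$, and $q_n\in Y(t_n,v_n,w_n)$, such that*
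$$
\liminf_{n\to\infty}\frac{G(t_n,v_n,q_n)-G(0,v_n,q_n)}{t_n}\ge\partial_tG(0,u^0,p^0).
$$

**(H4)** *For each $u\in X(0)$ there is a path $\bar u^t\in E(t)$ with $\bar u^0=u$, $\bar u^t-u\in\tilde X$ and $\|\bar u^t-u\|_X=o(t^{1/2})$, such that for all $p\in Y(0,u)$*
$$
\limsup_{t\searrow0}\frac{G(t,\bar u^t,p)-G(0,\bar u^t,p)}{t}\le\partial_tG(0,u,p).
$$

**(H5)** *For each $(u,p)\in P$, as $z\to u$,*
$$
G(0,z,p)-G(0,u,p)-\partial_uG(0,u,p)(z-u)=O(\|z-u\|_X^2).
$$

*Then $dg(0)$ exists and*
$$
dg(0)=\min_{(u,p)\in P}\partial_tG(0,u,p), \tag{2.4}
$$
*where the minimum is attained.*

Two remarks relate this statement to [11, Thm. 2.10].

**Remark 2.3.** Formula (2.4) contains the three conclusions of that theorem.

- The minimum is attained, so $dg(0)=\partial_tG(0,u^0,p^0)$ for some $u^0\in X(0)$ and $p^0\in Y(0,u^0)$.
- We have
$$
\inf_{u}\ \inf_{p\in Y(0,u)}\partial_tG(0,u,p)\le dg(0)\le\inf_{u}\ \sup_{p\in Y(0,u)}\partial_tG(0,u,p). \tag{2.5}
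$$
Here $u$ runs over the elements of $X(0)$ that have an adjoint. This convention is tacit in [11], and Example 3.5 shows that it is necessary.
- If $Y(0,u)=\{p^0(u)\}$ for every $u\in X(0)$, then (2.4) reads $dg(0)=\min_{u\in X(0)}\partial_tG(0,u,p^0(u))$.

**Remark 2.4.** In [11], (H1) is printed for pairs in $X(0)\times E(t)$, but it is applied to pairs in $E(0)\times E(t)$; see [11, Lem. 2.5]. Our (H1) is part of what is applied there, and we need it only for the elements supplied by (H3). Nothing is lost by this reading. With Definition 2.1, the printed range would make the theorem false (Example 3.3). If one demands instead that the integrand of (2.3) exist on all of $[0,1]$, our proof works without any form of (H1) (Remark 3.4).

**Proof of Theorem 2.2.** Let $\ell\in[-\infty,\infty]$ be the limit of $(g(t)-g(0))/t$ along some null-sequence. We show that $\ell$ is the least element of the set $\{\partial_tG(0,u,p):(u,p)\in P\}$. This suffices, because $[-\infty,\infty]$ is compact and a set has at most one least element.

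Pass to the subsequence in (H3), with its pair $(u^0,p^0)$, and write $t,v,w,q$ for $t_n,v_n,w_n,q_n$. Let $(u,p)\in P$ be arbitrary and let $\bar u^t$ be the path that (H4) assigns to $u$. By (H1) and (2.3) with $\varphi=w-v$,
$$
G(t,w,q)-G(t,v,q)=\int_0^1\partial_uG(t,v+s(w-v),q)(w-v)\,ds=0. \tag{2.6}
$$
By (H5) and (2.2) with $\varphi=\bar u^t-u$,
$$
G(0,\bar u^t,p)-G(0,u,p)=O(\|\bar u^t-u\|_X^2)=o(t). \tag{2.7}
$$
Now $w$ and $u$ are minimisers, while $v$ and $\bar u^t$ are states. Together with (2.1) this gives
$$
\begin{aligned}
G(t,v,q)-G(0,v,q)&\overset{(2.6)}{=}f(t,w)-f(0,v)\\
&\ \le\ g(t)-g(0)\\
&\ \le\ f(t,\bar u^t)-f(0,u)\overset{(2.7)}{=}G(t,\bar u^t,p)-G(0,\bar u^t,p)+o(t).
\end{aligned}
$$
Divide by $t$ and let $n\to\infty$. Then (H3) on the left and (H4) on the right yield
$$
\partial_tG(0,u^0,p^0)\le\ell\le\partial_tG(0,u,p).
$$
This holds for every $(u,p)\in P$, including $(u^0,p^0)$. Hence $\ell$ is the least element. ∎

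In [11, Rem. 2.14] the loss of a minimax expression for $dg(0)$ is regarded as the cost of giving up convexity. Formula (2.4) shows that this expression survives. We use the affine dependence on $p$, which is also noted in [11, Rem. 2.9].

**Corollary 2.5.** *Under the hypotheses of Theorem 2.2, for each $u\in X(0)$ the number $\partial_tG(0,u,p)$ does not depend on $p\in Y(0,u)$. In particular, both inequalities in (2.5) are equalities.*

*Proof.* Let $p_0,p_1\in Y(0,u)$, $\lambda\in\mathbf R$ and $p_\lambda:=(1-\lambda)p_0+\lambda p_1$. Since $G$ is affine in its last argument, $p_\lambda\in Y(0,u)$, and (2.4) gives
$$
dg(0)\le\partial_tG(0,u,p_\lambda)=(1-\lambda)\,\partial_tG(0,u,p_0)+\lambda\,\partial_tG(0,u,p_1).
$$
An affine function of $\lambda\in\mathbf R$ that is bounded below is constant. ∎

## 3 Application to finite dimensional problems

The proof above does not depend on this section. In all examples $Y=\mathbf R$ and $\tilde X=X$.

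### 3.1 A problem with infinitely many adjoints

The conclusion of [11] asks for an example in which the adjoint is not unique. Here is an elementary one.

**Example 3.1.** Let $X=\mathbf R^2$, $u=(x,y)$ and
$$
G(t,u,p)=t+x^2+y^2+p\,(xy-t^2).
$$
Then $X(t)=\{\pm(t,t)\}$, $Y(0,0)=\mathbf R$ and $\partial_tG(0,0,p)=1$ for all $p$. Thus (H0) and (H2) hold. So do (H1) and (H5), as $G$ is a polynomial.

For (H3) take $v=0$, $w=(t,t)$ and $q=-2$. The gradient in $u$ of $G(t,u,-2)=t+2t^2+(x-y)^2$ vanishes on the segment from $v$ to $w$, and the quotient in (H3) is $1+2t$. For (H4) take $\bar u^t=(t,t)$, for which the quotient is $1-pt$. Theorem 2.2 gives $dg(0)=1$, in agreement with $g(t)=t+2t^2$.

### 3.2 On the necessity of the hypotheses

Hypothesis (H0) was not used, and (H2) only gives the statement a meaning. We now show that the conclusions of [11, Thm. 2.10] can fail when any one of the other four is dropped. In the examples below $X=\mathbf R$.

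**Example 3.2.** In each of the following cases (H0)–(H2) hold. In (a) and (b), $G$ is a polynomial, so (H5) holds too.

(a) *Without (H3).* Let $G=-u^2+pu(tu-1)$. Then $P=\{(0,0)\}$, and (H4) holds with $\bar u^t=0$. But $g(0)=0$ and $g(t)=-t^{-2}$ for $t>0$.

(b) *Without (H4).* Let $G=u^2+p(1-u)(u^2+t)$. Then (H3) holds with $v=w=1$, $q=2/(1+t)$ and $(u^0,p^0)=(0,0)$, both sides being zero. But $g(0)=0$ and $g(t)=1$ for $t>0$.

(c) *Without (H5).* Let $G=|u|^{3/2}+p(u^3-t^2)$. Then $E(t)=\{t^{2/3}\}$, $P=\{0\}\times\mathbf R$ and $\partial_tG(0,0,p)=0$ for all $p$. Hypothesis (H3) holds with $v=0$, $w=t^{2/3}$ and $q=-1/t$, the quotient being $1$. Hypothesis (H4) holds with $\bar u^t=t^{2/3}$, the quotient being $-pt$. But $g(t)=t$, so $dg(0)=1$ is not of the form $\partial_tG(0,0,p)$.

**Example 3.3** (*(H1) on $X(0)\times E(t)$ is not enough*). Let $\chi$ be the indicator function of $(-\infty,-\tfrac12]$ and put
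$$
G(0,u,p)=u^2+pu(u+1),\qquad G(t,u,p)=-u^2+2\chi(u)+pu(u-1)\quad(t>0).
$$
Then $E(0)=\{-1,0\}$, $X(0)=\{0\}$ and $P=\{(0,0)\}$. For $t>0$ we have $E(t)=\{0,1\}$ and $X(t)=\{1\}$.

For every $t$, the function $G(t,\cdot,p)$ is a polynomial near each segment joining $X(0)$ to $E(t)$. Hence (H1) holds as printed in [11]. Hypothesis (H5) is clear. Since $G(t,0,0)=0$, (H2) holds, and (H4) holds with $\bar u^t=0$.

For (H3) take $v=-1$, $w=1$ and $q=0$. The integrand in (2.3) is $-2(2s-1)\varphi$ for $s\ne\frac14$, so its integral vanishes. Moreover $G(t,-1,0)=1=G(0,-1,0)$, so both sides in (H3) are zero. Nevertheless $g(0)=0$ and $g(t)=-1$ for $t>0$.

**Remark 3.4.** This example uses an integrand that is undefined at one point. Suppose that Definition 2.1 is read as requiring the integrand of (2.3) to exist for every $s\in[0,1]$. Then (2.6), and with it Theorem 2.2, holds without (H1). The argument is the classical one of [9, Thm. 7.21], which we recall.

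Put $h(s):=G(t,v+s(w-v),q)$. Taking $\varphi=\pm(w-v)$ shows that $h$ has finite one-sided derivatives everywhere, so $h$ is continuous. By (2.3), its right derivative $h'_+$ has integral zero. Given $\varepsilon>0$, the Vitali–Carathéodory theorem [9, Thm. 2.25] provides an integrable lower semicontinuous function $k$ with $k>h'_+$ on $[0,1)$ and $\int_0^1k<\varepsilon$. The continuous function $s\mapsto\int_0^sk-h(s)$ has a positive lower right Dini derivative at every $s<1$, so it is maximal at $s=1$. Thus $h(1)-h(0)<\varepsilon$. The same reasoning applies to $-h$, and therefore $h(1)=h(0)$.

**Example 3.5** (*Minimisers without adjoints*). Let $G=u(1-u)+pu^2(1-u)$, which does not depend on $t$. Then $X(t)=\{0,1\}$, $Y(0,1)=\{-1\}$ and $Y(0,0)=\emptyset$. All hypotheses hold, with $v=w=u^0=1$ and $q=p^0=-1$ in (H3) and constant paths in (H4). We have $dg(0)=0$, as (2.4) asserts. If $u=0$ were admitted in (2.5), the upper bound would be $\sup\emptyset=-\infty$.

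## Conclusion

Sturm's theorem follows from one comparison of costs, once each of the two adjoint equations has been tested with a difference of states. The derivative is the minimum of $\partial_tG(0,u,p)$ over all minimisers and their adjoints. For a given minimiser, the choice of adjoint does not affect this value.
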